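\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\hg}{\widehat{\mathfrak{g}}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Error bounds from automorphisms:\\ generalized power cones are at the threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
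\maketitle

\begin{abstract}
The automorphisms of the generalized power cones were found from their error bounds. We go in the opposite direction and determine how much symmetry a cone needs before its error bounds are constrained. If the automorphism group of a proper cone has an orbit of codimension at most one, then every feasible conic linear system over it satisfies, on bounded sets, an error bound of order $|\log\epsilon|^{-\gamma}$. For such a cone, the optimal bound has order $\epsilon^p|\log\epsilon|^q$ whenever the feasible set is semialgebraic, and order $\epsilon^p$ whenever the cone is self-dual. In codimension two these conclusions fail completely: every concave modulus is the optimal error bound of a system over a self-dual, irreducible, perfect cone. It follows that the Lyapunov rank $2+\binom{d-2}{2}$ of the nonsymmetric two-weight power cones in $\R^d$ is an exact threshold. Above it all error bounds are H\"olderian, at it they are at worst logarithmic, and one below it they can be arbitrarily bad.
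\end{abstract}

\section{Introduction}

Let $\K\subseteq\R^d$ be a proper cone and $\V$ an affine subspace that meets it. We study the problem
\begin{equation}\label{feas}\tag{Feas}
\text{find}\quad x\in\K\cap\V .
\end{equation}
An \emph{error bound} says how far from $\K\cap\V$ a point of a fixed bounded set can be if it lies within $\epsilon$ of both $\K$ and $\V$.

Without a constraint qualification, the answer has been worked out one family of cones at a time. It is a power of $\epsilon$ for the semidefinite and other symmetric cones \cite{St00,Lo21} and for the $p$-cones \cite{LLPp}. For the exponential cone, the orders $\epsilon|\log\epsilon|$ and $1/|\log\epsilon|$ also appear \cite{LLPexp}, and logarithms appear again for the log-determinant cones \cite{LLLPdet}. Further nonstandard bounds are known for perspective cones \cite{WLP}.

Lin, Lindstrom, Louren\c{c}o and Pong \cite{LLLP} treated the generalized power cones
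\[
\mathcal P^{\alpha}_{m,n}=\Big\{(w,x)\in\R^m\times\R^n_+ \;\Big|\; \|w\|\le\prod_{i=1}^n x_i^{\alpha_i}\Big\},\qquad \alpha_i>0,\quad\sum_{i=1}^n\alpha_i=1 .
\]
They proved tight H\"olderian error bounds and used the exponents to find the automorphism group. Outside the second-order case, the dimension of this group, called the \emph{Lyapunov rank}, is $n+\binom m2$. These cones are self-dual, irreducible and nonhomogeneous. For $m\ge3$ they are also \emph{perfect}, meaning that the Lyapunov rank is at least the dimension of the cone.

We ask how far the error bounds of \cite{LLLP} extend if one keeps only the symmetry of the cone and discards its formula. The relevant quantity is the \emph{cohomogeneity} $c(\K)$, the least codimension of an orbit of the automorphism group. It is at most one for the symmetric, power, exponential and log-determinant cones. Cones with $c(\K)\le1$ are also called semi-homogeneous. They were classified in $\R^3$ by Hildebrand \cite{Hi14} and in $\R^4$ by Valiakhmetov, Obzherin, Chernov and Hildebrand \cite{VOCH}. Our results hold in every dimension and use no classification.

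\begin{enumerate}
\item If $c(\K)\le1$, then \eqref{feas} always has an error bound of order $|\log\epsilon|^{-\gamma}$, where $\gamma>0$ depends only on $\K$. If in addition the feasible set is semialgebraic, the optimal bound has order $\epsilon^p|\log\epsilon|^q$. If $c(\K)\le1$ and $\K$ is self-dual, it has order $\epsilon^p$ for every $\V$. See Theorem~\ref{thm:main}. This accounts for the forms of the bounds in \cite{LLPexp,LLLP,LLLPdet}.

\item None of this extends to $c(\K)=2$. Every non-Lipschitzian concave modulus is the optimal error bound of a problem over a self-dual, irreducible, projectionally exposed cone with $c(\K)\le 2$. Such cones exist for every $d\ge3$ and are perfect for $d\ge6$. See Theorem~\ref{thm:wild}.

\item The Lyapunov rank $\beta_d=2+\binom{d-2}{2}$ of the nonsymmetric cones $\mathcal P^\alpha_{d-2,2}$ is the exact threshold. A cone of larger rank is semialgebraic, so its error bounds are H\"olderian. At rank $\beta_d$ a logarithmic bound always holds and a H\"olderian one may fail. At rank $\beta_d-1$ the bound can be arbitrarily bad. See Corollary~\ref{cor:threshold}.
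\end{enumerate}

It is well known that a set definable in a polynomially bounded o-minimal structure has H\"olderian error bounds \cite{DM96}. For sets defined with exponentials, the general theory gives bounds involving iterated logarithms \cite{Loi}. We assume no definability. We derive it from the symmetry, and we show that one exponential parameter is enough to describe the cone. That is what excludes iterated logarithms.

Section~\ref{sec:pre} collects the tools. Section~\ref{sec:eb} proves the error bounds. Section~\ref{sec:app} constructs the examples and locates the threshold.

\section{Notation and preliminaries}\label{sec:pre}

A cone is \emph{proper} if it is closed, convex, pointed and has nonempty interior. It is \emph{self-dual} if it equals its dual cone $\K^*$ for some inner product. The closed ball of radius $\eta$ about the origin is $\B(\eta)$. We write $f\lesssim g$ if $f\le Cg$ for some constant $C$ and all small $\epsilon$ (or all large $r$), and $f\asymp g$ if $f\lesssim g\lesssim f$. Our conventions are $\sup\emptyset=0$ and $\dist(x,\emptyset)=\infty$.

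\paragraph{Optimal error bounds.}
Let $\B$ be a closed ball of positive radius centered at a point of $\K\cap\V$. Put
\[
\delta(\epsilon)=\sup\{\dist(x,\K\cap\V)\mid x\in\K\cap\B,\ \dist(x,\V)\le\epsilon\},\qquad
\rho(\epsilon)=\epsilon+\delta(\epsilon).
\]
We call $\rho$ the \emph{rate} of \eqref{feas} on $\B$. By compactness, $\rho(\epsilon)\to0$ as $\epsilon\downarrow0$. For $\epsilon>0$ the supremum is over a convex set that meets $\inte\K$, so it may be restricted to $x\in\inte\K$.

The projections onto $\K$ and onto $\K\cap\V$ map $\B$ into itself. Moving $x$ towards its projection onto $\K\cap\V$ shows that
\begin{equation}\label{eq:quasi}
\delta(\lambda\epsilon)\ge\lambda\delta(\epsilon)\qquad(0<\lambda\le1).
\end{equation}
If $x\in\B$ is within $\epsilon$ of both $\K$ and $\V$, then projecting onto $\K$ gives $\dist(x,\K\cap\V)\le\epsilon+\delta(2\epsilon)\le2\rho(\epsilon)$. Conversely, every valid error bound on $\B$ is at least $\delta(\epsilon)$. So $\rho$ is the optimal error bound, up to a constant factor and a Lipschitzian term. The bound is \emph{H\"olderian} if $\rho\lesssim\epsilon^p$ for some $p>0$.

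\paragraph{Automorphisms.}
Let $G$ be the identity component of the group of linear automorphisms of $\K$. Let $\g$ be its Lie algebra and $\g_x=\{L\in\g\mid Lx=0\}$. The Lyapunov rank and the cohomogeneity are
\[
\beta(\K)=\dim\g,\qquad c(\K)=d-\max_x\dim\g x .
\]
The maximum is attained on a nonempty Zariski open set $\Omega$. Since $I\in\g$, we have $x\in\g x$. If $x\in\K$, $z\in\K^*$ and $\ip xz=0$, then $t\mapsto\ip{e^{tL}x}{z}$ has a minimum at $0$ for every $L\in\g$, so
\begin{equation}\label{eq:lyap}
\ip{Lx}{z}=0\qquad(L\in\g).
\end{equation}

The function $F(x)=\log\int_{\K^*}e^{-\ip xz}\,dz$ is smooth on $\inte\K$, has positive definite Hessian, tends to $\infty$ at $\partial\K$, and satisfies $F(gx)=F(x)-\log\det g$ for $g\in G$; see \cite[Chapter~I]{FK}. Differentiating this identity gives
\begin{equation}\label{eq:F}
\ip{\nabla F(x)}{Lx}=-\tr L,\qquad \nabla^2F(x)Lx=-L^\top\nabla F(x)\qquad(L\in\g).
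\end{equation}
The same identity shows that the elements of $\g_x$ are skew for the inner product $\nabla^2F(x)$.

Suppose that $g_kx\to y$ with $g_k\in G$ and $x,y\in\inte\K$. The $g_k$ are bounded, because they map the neighborhood $(x-\K)\cap(\K-x)$ of $0$ into a fixed bounded set. Also $\det g_k\to e^{F(x)-F(y)}>0$. So a subsequence converges in $G$. Hence the orbits of interior points are closed in $\inte\K$, and their stabilizers are compact.

Let $\hG$ be the identity component, in the Euclidean topology, of the Zariski closure of $G$ in $\mathrm{GL}_d(\R)$. It is semialgebraic and preserves every $G$-invariant subspace. Write $\hg$ for its Lie algebra. We use two classical facts.
\begin{itemize}
\item[(A1)] We have $[\hg,\hg]=[\g,\g]$, and this Lie algebra is algebraic. A Lie algebra generated by algebraic subalgebras is algebraic \cite[\S7]{Borel}.
\item[(A2)] There are a maximal compact subgroup $H\subseteq\hG$, a subalgebra $\mathfrak a\subseteq\hg$ that is diagonal in some real basis, and a subalgebra $\mathfrak n\subseteq\hg$ of nilpotent matrices with $[\mathfrak a,\mathfrak n]\subseteq\mathfrak n$, such that $(h,S,U)\mapsto he^Se^U$ is a diffeomorphism $H\times\mathfrak a\times\mathfrak n\to\hG$. The group $H$ is algebraic and contains a conjugate of every compact subgroup. This is the Levi decomposition \cite{Mostow} followed by the Iwasawa decomposition \cite{Knapp} of the reductive factor.
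\end{itemize}

\paragraph{Definable sets.}
``Definable'' will mean definable, with parameters, in the real field expanded by the restricted analytic functions and all real powers. Semialgebraic sets are definable. So is the restriction of $\exp$ to a bounded interval, but $\exp$ itself is not. Miller \cite{Miller} proved that this structure is o-minimal and has the following property.
\begin{itemize}
\item[(M)] For every definable function $f(u,t)$, $t>0$, there is a finite set $\Lambda\subset\R$ such that, for each $u$, either $f(u,t)=0$ for all small $t$, or $f(u,t)/t^v$ has a finite nonzero limit as $t\downarrow0$ for some $v\in\Lambda$.
\end{itemize}
For semialgebraic $f$ the exponents are rational. We also use the monotonicity theorem, $C^1$ cell decomposition and uniform finiteness \cite{DM96}. The first lemma below is the \L ojasiewicz inequality with parameters.

\begin{lemma}\label{lem:loj}
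Let $(P_u)$ be a definable family of compact subsets of $\R^d$. There are $\gamma\in(0,1]$ and a definable function $C(u,\V)$ such that, for all $u$, all affine subspaces $\V$ and all $x\in P_u$,
\[
\min\{1,\dist(x,P_u\cap\V)\}\le C(u,\V)\dist(x,\V)^\gamma .
\]
\end{lemma}

\begin{proof}
Let $m(u,\V,t)$ be the supremum of the left side over $x\in P_u$ with $\dist(x,\V)\le t$. This function is definable and bounded, and by compactness it tends to $0$ with $t$. So the finitely many exponents that occur in (M) are positive. Let $\gamma\le1$ be a positive lower bound for them, and put $C=\sup_{t>0}m/t^\gamma$.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $D\subseteq(0,\infty)^2$ and $f:(0,\infty)^2\to\R_+$ be definable.
\begin{enumerate}
\item[(i)] Suppose that, for each large $r$, we have $(r,a)\in D$ for all sufficiently small $a$. Then $(r,e^{-r})\in D$ for all large $r$. In particular, $(r,e^{-r})$ eventually avoids any definable set of dimension at most one.
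\item[(ii)] Either $f(r,e^{-r})=0$ for all large $r$, or $f(r,e^{-r})\asymp r^ue^{-vr}$ for some $u,v\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $a_0(r)=\sup\{a\le1\mid\{r\}\times(0,a)\subseteq D\}$ is definable and eventually positive. By (M) it is comparable to a power of $r$, so it eventually exceeds $e^{-r}$. A definable set of dimension at most one has finite fibers over all large $r$, so this applies to its complement.

(ii) Apply (M) as $a\downarrow0$. By o-minimality, the same alternative holds, with the same exponent $v$, for all large $r$. In the first alternative, apply (i) to $\{f=0\}$. In the second, $\kappa(r)=\lim_{a\downarrow0}f(r,a)/a^v$ is positive and definable, so $\kappa(r)\asymp r^u$. Now apply (i) to the set where $\frac12\le f(r,a)/(\kappa(r)a^v)\le2$.
\end{proof}

\section{Error bounds for cones of cohomogeneity at most one}\label{sec:eb}

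We first show that a cone can be recovered from its group and an affine section of dimension $c(\K)$. The idea of minimizing a function along each orbit is borrowed from Kempf and Ness \cite{KN}.

\begin{lemma}\label{lem:section}
For every proper cone $\K$ there is an affine subspace $\Sigma$ of dimension $c(\K)$ such that $\inte\K=G\cdot(\Sigma\cap\inte\K)$.
\end{lemma}

\begin{proof}
Take $x_0\in\Omega\cap\inte\K$, put $z_0=-\nabla F(x_0)$, and let
\[
\Sigma=\{x\mid\ip{Lx}{z_0}=\tr L\ \text{ for all }L\in\g\}.
\]
By \eqref{eq:F}, $\Sigma=x_0+(\nabla^2F(x_0)\,\g x_0)^\perp$, which has dimension $c(\K)$.

The function $F+\ip{\cdot}{z_0}$, extended by $\infty$ outside $\inte\K$, is closed and convex, and $x_0$ is its only minimizer. Its sublevel sets are therefore compact subsets of $\inte\K$, and it attains a minimum on each orbit in $\inte\K$. At such a minimizer $y$ we have $\ip{Ly}{z_0}=-\ip{\nabla F(y)}{Ly}=\tr L$ for all $L\in\g$. Thus $y\in\Sigma$.
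\end{proof}

When $c(\K)\le1$, the set $J=\Sigma\cap\inte\K$ is a point or an interval, hence semialgebraic. It remains to describe $G$.

\subsection{The structure of the automorphism group}

For a homogeneous cone, $G=\hG$ by a theorem of Vinberg \cite{Vi63}. This fails for power cones with irrational weights and for the exponential cone. In cohomogeneity one, however, it can fail by only one dimension.

\begin{proposition}[The group and its algebraic hull]\label{prop:hull}
Suppose that $c(\K)\le1$ and $G\ne\hG$. Then $c(\K)=1$, and the following hold.
\begin{enumerate}
\item[(i)] $\g=\ker\psi$ for a nonzero linear form $\psi$ on $\hg$, and $\hg x=\R^d$ for all $x$ in a dense open subset $O$ of $\Omega$.
\item[(ii)] $\psi$ vanishes on the Lie algebra of $H$.
\item[(iii)] $G=\{he^Se^U\mid h\in H,\ S\in\mathfrak a,\ U\in\mathfrak n,\ \psi(S)+\psi(U)=0\}$.
\end{enumerate}
\end{proposition}

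\begin{proof}
By (A1) and connectedness,
\begin{equation}\label{eq:ad}
\Ad(g)Y-Y\in\g\qquad(g\in\hG,\ Y\in\hg).
\end{equation}
In particular, $\hG$ normalizes $G$ and preserves $\Omega$. We claim that
\begin{equation}\label{eq:tangent}
\text{if $Y\in\hg$ and $Yx\in\g x$ on a dense open $\hG$-invariant set $\Omega'\subseteq\Omega$, then $Y\in\g$.}
\end{equation}
Indeed, the $G$-orbits foliate $\Omega'$. Each curve $e^{tY}x$ in $\Omega'$ is tangent to this foliation, so it stays in $Gx$. Hence $e^{tY}$ preserves $\Omega'\cap\inte\K$, and therefore its closure $\K$.

(i) If $c(\K)=0$, then \eqref{eq:tangent} gives $\hg=\g$. So $c(\K)=1$. Fix $Y_0\in\hg\setminus\g$ and let
\[
O=\{x\mid\g x+\R Y_0x=\R^d\}\subseteq\Omega .
\]
This set is Zariski open, nonempty by \eqref{eq:tangent}, and $\hG$-invariant by \eqref{eq:ad}. The $\hG$-orbits in $O$ are open, so they are its connected components.

For $Y\in\hg$ and $x\in O$, define the number $\psi_x(Y)$ by $Yx\in\psi_x(Y)Y_0x+\g x$. It is a rational function of $x$, and by \eqref{eq:ad} it is constant on $\hG$-orbits. Hence it is a constant $\psi(Y)$. Clearly $\psi(\g)=0$ and $\psi(Y_0)=1$, and \eqref{eq:tangent} gives $\ker\psi=\g$.

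(ii) Suppose not. The Lie algebra of a compact group is spanned by generators of circle subgroups. So there is $Y\in\hg$ with $\psi(Y)\neq0$ such that $t\mapsto e^{tY}$ is periodic.

The set $\partial\K\cap O$ is nonempty. Otherwise $\K$ would be the closure of a union of components of $O$, and would be $\hG$-invariant. At any $y\in\partial\K\cap O$, relation \eqref{eq:lyap} shows that $\g y$ is the only supporting hyperplane of $\K$. Moreover $Yy\notin\g y$. So at $y$ the flow of $Y$ passes either from the exterior of $\K$ to its interior, or from the interior to the exterior.

A closed trajectory through such a point stays in $O$ and must do both. Thus it enters $\K$ at some point $y_1$ and leaves at some point $y_2=e^{sY}y_1$. The cone $\K'=e^{-sY}\K$ is $G$-invariant. Both $\K$ and $\K'$ are supported at $y_1$ by the hyperplane $\g y_1$. The vector $Yy_1$ points into $\K$ and out of $\K'$, so the two cones lie on opposite sides of this hyperplane. Consequently
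\[
Gy_1\subseteq\K\cap\K'\subseteq\g y_1 .
\]
The span of $Gy_1$ is then a proper $G$-invariant subspace, so it is $\hG$-invariant. This is impossible, since $\hG y_1$ is open.

(iii) The form $\psi$ vanishes on $[\hg,\hg]$, so it defines a closed left-invariant $1$-form on $\hG$. By (ii) this form vanishes on $H$, which is a deformation retract of $\hG$. It is therefore the differential of a homomorphism $\Psi:\hG\to\R$, and $\Psi(he^Se^U)=\psi(S)+\psi(U)$. The map $(g,t)\mapsto ge^{tY_0}$ is a homeomorphism $\ker\Psi\times\R\to\hG$, so $\ker\Psi$ is connected. Its Lie algebra is $\g$, and hence $\ker\Psi=G$.
\end{proof}

We call $\g$ \emph{splittable} if it contains the nilpotent part of the Jordan decomposition of each of its elements.

\begin{proposition}[One exponential parameter suffices]\label{prop:sweep}
Suppose that $c(\K)\le1$.
\begin{enumerate}
\item[(i)] There is a definable family $(D_{r,a})_{r\ge0,\,a>0}$ of nonempty closed cones, not necessarily convex, such that
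\begin{equation}\label{eq:sweep}
\inte\K\subseteq\bigcup_{r\ge0}D_{r,e^{-r}}\subseteq\K .
\end{equation}
\item[(ii)] If $G=\hG$, then $\K$ is semialgebraic.
\item[(iii)] If $\g$ is splittable, and in particular if $\K$ is self-dual, then $\K$ is definable.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:section}, $\inte\K=GJ$ with $J$ semialgebraic. This proves (ii).

If $G=\hG$, put $\psi=0$. The formula in Proposition~\ref{prop:hull}(iii) then holds in all cases. For $r\in\R$ and $a>0$, let
\[
G_{r,a}=\{he^Se^U\mid h\in H,\ S\in\mathfrak a,\ U\in\mathfrak n,\ \psi(U)=r,\ e^{\psi(S)}=a\}.
\]
This family is definable. Indeed, $H$ is algebraic and $e^U$ is a polynomial in $U$. In a basis that diagonalizes $\mathfrak a$, the group $e^{\mathfrak a}$ is cut out by equations between products of real powers of the diagonal entries, and $e^{\psi(S)}$ is such a product. We have $G=\bigcup_{r\in\R}G_{r,e^{-r}}$. So (i) holds with
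\[
D_{r,a}=\{0\}\cup\cl\big(\R_+(G_{r,a}\cup G_{-r,1/a})J\big).
\]

For (iii), note that if $\psi(\mathfrak a)=0$ or $\psi(\mathfrak n)=0$, then $G=G_{0,1}$, so $\K$ is definable. Suppose that neither holds. We have $\mathfrak n=\mathfrak n_0\oplus[\mathfrak a,\mathfrak n]$, where $\mathfrak n_0$ commutes with $\mathfrak a$, and $\psi$ vanishes on the second summand. Choose $U\in\mathfrak n_0$ and $S\in\mathfrak a$ with $\psi(U)=1=-\psi(S)$. Then $S+U\in\g$, but its nilpotent part $U$ is not in $\g$. So $\g$ is not splittable.

Finally, if $\K$ is self-dual, then $\g$ is closed under adjoints and so acts completely reducibly. Such a linear Lie algebra is the direct sum of a semisimple algebra and a center consisting of semisimple operators. Semisimple algebras are splittable, and therefore so is $\g$; see \cite[Chapter~I, \S6]{Bourbaki}.
\end{proof}

\subsection{From the group to the error bounds}

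For a point of $D_{r,e^{-r}}$ we will have two estimates. One is H\"olderian, with a constant that is exponential in $r$. The other improves as a power of $r$. Balancing them gives a single logarithm.

\begin{proposition}\label{prop:log}
If $c(\K)\le1$, there is $\gamma>0$, depending only on $\K$, such that $\rho(\epsilon)\lesssim|\log\epsilon|^{-\gamma}$ for every $\V$ and $\B$.
\end{proposition}

\begin{proof}
After scaling $\V$ and $\B$, we may assume that $\B\subseteq\B(1)$. Let $P_{r,a}=D_{r,a}\cap\B(1)$. The Hausdorff limits
\[
Z_r=\lim_{a\downarrow0}P_{r,a},\qquad Z=\lim_{r\to\infty}Z_r
\]
exist and are definable. Indeed, the distance functions to these sets converge pointwise by the monotonicity theorem, and uniformly on $\B(1)$ because they are $1$-Lipschitz.

By (M), the Hausdorff distance satisfies $d_{\rm H}(Z_r,Z)\le\frac12r^{-\theta}$ for some $\theta>0$ and all large $r$. Lemma~\ref{lem:exp}(i) then gives
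\begin{equation}\label{eq:haus}
d_{\rm H}(P_{r,e^{-r}},Z)\le r^{-\theta}\qquad\text{for all large }r.
\end{equation}
Since $\K$ is closed, \eqref{eq:sweep} and \eqref{eq:haus} imply that $Z\subseteq\K$. Let $\gamma_1$ and $\gamma_2$ be the exponents that Lemma~\ref{lem:loj} gives for the family $(P_{r,a})$ and for the set $Z$. The numbers $\theta,\gamma_1,\gamma_2$ do not depend on $\V$.

Now let $x\in\inte\K\cap\B$ with $\dist(x,\V)\le\epsilon$, and put $\Delta=\min\{1,\dist(x,\K\cap\V)\}$. By \eqref{eq:sweep}, $x\in P_{r,e^{-r}}\subseteq\K$ for some $r$. There are positive constants $r_0,N,C$, independent of $x$ and $\epsilon$, such that if $r\ge r_0$, then
\begin{align}
\Delta&\le e^{Nr}\epsilon^{\gamma_1},\label{eq:one}\\
\Delta&\le r^{-\theta}+C(\epsilon+r^{-\theta})^{\gamma_2}.\label{eq:two}
\end{align}
For \eqref{eq:one}, apply Lemma~\ref{lem:loj} to $P_{r,e^{-r}}$ and bound its constant by Lemma~\ref{lem:exp}(ii). For \eqref{eq:two}, move $x$ to a point of $Z$ by \eqref{eq:haus} and apply Lemma~\ref{lem:loj} to $Z$.

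Put $r_1=\gamma_1|\log\epsilon|/(2N)$. There are three cases.
\begin{itemize}
\item If $r\le r_0$, then $x$ lies in $\cl\bigcup_{s\le r_0}P_{s,e^{-s}}$. This is a compact subset of $\K$, and it is definable because $s$ is bounded. Lemma~\ref{lem:loj} bounds $\Delta$ by a constant times a positive power of $\epsilon$.
\item If $r_0\le r\le r_1$, then \eqref{eq:one} gives $\Delta\le\epsilon^{\gamma_1/2}$.
\item If $r\ge\max\{r_0,r_1\}$, then \eqref{eq:two} gives $\Delta\lesssim|\log\epsilon|^{-\theta\gamma_2}$.
\end{itemize}
The claim follows with $\gamma=\theta\gamma_2$.
\end{proof}

To find the exact order, we locate the worst value of $r$ for each $\epsilon$.

\begin{proposition}\label{prop:exact}
If $c(\K)\le1$ and $\K\cap\V\cap\B$ is definable, then $\rho(\epsilon)\asymp\epsilon^p|\log\epsilon|^q$ for some $p,q\in\R$.
\end{proposition}

\begin{proof}
On $\B$, the distance to $\K\cap\V$ equals the distance to $\K\cap\V\cap\B$. Hence the bounded function
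\[
f(\epsilon,r,a)=\sup\{\dist(x,\K\cap\V)\mid x\in D_{r,a}\cap\B,\ \dist(x,\V)\le\epsilon\}
\]
is definable. By \eqref{eq:sweep},
\[
\delta(\epsilon)=\sup_{r\ge0}h_\epsilon(r),\qquad\text{where }h_\epsilon(r)=f(\epsilon,r,e^{-r}).
\]
To allow for jumps of $h_\epsilon$, put, for $r>0$,
\[
f^*(\epsilon,r,a)=\max\Big\{f(\epsilon,r,a),\ \limsup_{s\to0}f(\epsilon,r+s,ae^{-s})\Big\}.
\]
This function is definable, and $f^*(\epsilon,r,e^{-r})\le\delta(\epsilon)$.

By cell decomposition, there is a relatively closed definable set $W\subseteq(0,1)\times(0,\infty)^2$ of dimension at most two, outside which $f$ is $C^1$ and $\partial_rf-a\,\partial_af$ has locally constant sign. Thus $h_\epsilon$ is monotone on every interval on which $(\epsilon,r,e^{-r})\notin W$.

The pairs $(r,a)$ for which the fiber $\{\epsilon\mid(\epsilon,r,a)\in W\}$ is infinite form a set of dimension at most one. The finite fibers have bounded size, so they are covered by the values of finitely many definable functions $\epsilon_1,\dots,\epsilon_k:(0,\infty)^2\to(0,1)$. Each $\epsilon_j$ is continuous outside a set of dimension at most one. Define
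\[
s_j(r)=\epsilon_j(r,e^{-r}),\qquad t_j(r)=f^*(s_j(r),r,e^{-r}).
\]
By Lemma~\ref{lem:exp}, there is $r_0>0$ such that the following hold on $[r_0,\infty)$:
\begin{itemize}
\item if $(\epsilon,r,e^{-r})\in W$, then $\epsilon=s_j(r)$ for some $j$;
\item each $s_j$ is continuous and lies between two positive multiples of $r^{u_j}e^{-v_jr}$;
\item each $t_j$ is zero or lies between two positive multiples of $r^{u'_j}e^{-v'_jr}$.
\end{itemize}

The supremum of a monotone function on an open interval is its limit at an endpoint. Therefore $\delta=\max\{\delta_0,\delta_1,\dots,\delta_k,\delta_\infty\}$, where
\[
\delta_0(\epsilon)=\sup_{r\le r_0+1}h_\epsilon(r),\qquad
\delta_j(\epsilon)=\sup\{t_j(r)\mid r\ge r_0,\ s_j(r)=\epsilon\},\qquad
\delta_\infty(\epsilon)=\lim_{r\to\infty}h_\epsilon(r).
\]
By Lemma~\ref{lem:exp}(i), the last limit exists and equals $\lim_{r\to\infty}\lim_{a\downarrow0}f(\epsilon,r,a)$. So $\delta_0$ and $\delta_\infty$ are definable. By (M), each of them vanishes for small $\epsilon$ or is comparable to a power of $\epsilon$.

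Consider $\delta_j$ for $1\le j\le k$. If $t_j=0$ or $s_j\asymp1$, then $\delta_j$ vanishes for small $\epsilon$. Otherwise $s_j(r)\to0$, and by continuity the equation $s_j(r)=\epsilon$ has a solution for every small $\epsilon$. There are two cases.

If $v_j>0$, all solutions satisfy $r\asymp|\log\epsilon|$ and $e^{-r}\asymp(\epsilon r^{-u_j})^{1/v_j}$. Hence
\[
\delta_j(\epsilon)\asymp\epsilon^{v_j'/v_j}\,|\log\epsilon|^{\,u_j'-u_jv_j'/v_j}.
\]

If $v_j=0$, then $u_j<0$ and all solutions satisfy $r\asymp\epsilon^{1/u_j}$. Since $t_j$ is bounded, $v_j'\ge0$. When $v_j'=0$, the function $\delta_j$ is comparable to a power of $\epsilon$. When $v_j'>0$, it is $o(\epsilon)$.

So $\rho=\epsilon+\delta$ is comparable to the maximum of finitely many functions $\epsilon^p|\log\epsilon|^q$. One of these dominates the others as $\epsilon\downarrow0$.
\end{proof}

The preceding results combine into our first main theorem.

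\begin{theorem}[Error bounds in cohomogeneity at most one]\label{thm:main}
Let $\K$ be a proper cone with $c(\K)\le1$. Let $\V$ be an affine subspace that meets $\K$, and let $\rho$ be the rate of \eqref{feas} on a ball $\B$ centered at a feasible point.
\begin{enumerate}
\item[(i)] $\rho(\epsilon)\lesssim|\log\epsilon|^{-\gamma}$, where $\gamma>0$ depends only on $\K$.
\item[(ii)] $\rho(\epsilon)\asymp\epsilon^p|\log\epsilon|^q$ for some $p\in[0,1]$ and $q\in\R$, provided that one of the following holds:
\begin{enumerate}
\item[(a)] $\K\cap\V$ is semialgebraic, for instance a single point;
\item[(b)] $\B$ is a sufficiently small ball about a relative interior point of $\K\cap\V$;
\item[(c)] all proper faces of $\K$ are semialgebraic.
\end{enumerate}
\item[(iii)] If $\K$ is self-dual, or more generally if $\g$ is splittable, then $\rho(\epsilon)\asymp\epsilon^p$ for some $p\in(0,1]$. Only finitely many $p$ occur as $\V$ and $\B$ vary.
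\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) is Proposition~\ref{prop:log}. In cases (a) and (b), the set $\K\cap\V\cap\B$ is semialgebraic, so Proposition~\ref{prop:exact} applies. In case (c), either $\V$ meets $\inte\K$, and then $\rho\asymp\epsilon$ by \cite[Corollary~3]{BBL}, or $\K\cap\V$ is the intersection of $\V$ with a proper face, and then (a) holds.

In (iii), $\K$ is definable by Proposition~\ref{prop:sweep}. So $\rho$ is a definable function of $(\V,\B,\epsilon)$, and (M) applies. The stated ranges of $p$ follow from $\epsilon\le\rho(\epsilon)\to0$.
\end{proof}

\begin{remark}[Scope of Theorem~\ref{thm:main}]
The generalized power cones are self-dual, and rotations of $w$ together with diagonal scalings give them orbits of codimension one. So they fall under (iii). For the log-determinant cone $\cl\{(x,y,Z)\mid y>0,\ Z\succ0,\ x\le y\log\det(Z/y)\}$, such orbits come from the scalars and the maps $(x,y,Z)\mapsto(x+2y\log|\det A|,\,y,\,AZA^\top)$. Its proper faces are semialgebraic \cite{LLLPdet}, so it falls under (ii)(c), as does the exponential cone. The theorem also applies to every cone in \cite{Hi14,VOCH}, and to the product of any of these cones with a homogeneous cone.

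We do not know whether (ii) holds without any of (a)--(c), or whether splittability is necessary for the conclusion of (iii).
\end{remark}

\begin{remark}[Optimality of Theorem~\ref{thm:main}(i)]\label{rem:opt}
For $d\ge3$, let
\[
\mathcal E_d=\cl\big\{(x,y,z,w)\in\R^3\times\R^{d-3}\;\big|\;y>0,\ z\ge y\exp(x/y+\|w\|^2/y^2)\big\}.
\]
This is the closed cone over the epigraph of the convex function $\exp(x+\|w\|^2)$. That epigraph contains no line, so $\mathcal E_d$ is proper. It is the exponential cone when $d=3$, and it appears in \cite{VOCH} when $d=4$. It is preserved by the positive scalars, the rotations of $w$, and the maps
\[
(x,z)\mapsto(x+ty,\,e^tz),\qquad (x,w)\mapsto(x-2\ip vw-\|v\|^2y,\ w+yv),
\]
where $t\in\R$ and $v\in\R^{d-3}$. These act transitively on the part of the boundary where $y>0$. Hence $c(\mathcal E_d)\le1$ and
\[
\beta(\mathcal E_d)\ge2+(d-3)+\tbinom{d-3}2=2+\tbinom{d-2}2 .
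\]

Take $\V=\{z=0,\ w=0\}$. All feasible points have $y=0$. For $0<y<1$, the point $(-1,y,ye^{-1/y},0)\in\mathcal E_d$ is within $e^{-1/y}$ of $\V$. So $\rho\gtrsim1/|\log\epsilon|$ on $\B(2)$, as found in \cite{LLPexp} for $d=3$.

Next, multiply $\mathcal E_3$ by $k$ copies of the $2\times2$ semidefinite cone. Require the $j$th block to have the form $\big(\begin{smallmatrix}1&u_j\\u_j&u_{j-1}\end{smallmatrix}\big)$, with $u_0=y$. Feasible points have $u_k=0$, while the points above extend by $u_j=y^{2^{-j}}$. So $\rho\gtrsim|\log\epsilon|^{-2^{-k}}$ on a large ball. Thus the logarithm in (i) is needed, and $\gamma$ cannot be chosen independently of $\K$.
\end{remark}

\section{Application: Lyapunov rank, self-duality and perfectness}\label{sec:app}

\subsection{Some context}

The Lyapunov rank counts the independent bilinear relations \eqref{eq:lyap} satisfied by complementary pairs \cite{GT14}. A cone in $\R^d$ is perfect exactly when $\beta(\K)\ge d$ \cite{OG16}. The examples in \cite{LLLP} combine perfectness with self-duality, irreducibility and H\"olderian error bounds. They are also projectionally exposed, that is, each face is the image of the cone under a linear projection. It is natural to ask whether the other properties, or a large enough Lyapunov rank, force the H\"olderian bounds.

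By \cite[Theorem~4.2]{LLLP}, the cone $\mathcal P^\alpha_{d-2,2}\subseteq\R^d$ with $\alpha\ne(\frac12,\frac12)$ has Lyapunov rank
\[
\beta_d=2+\binom{d-2}{2}.
\]
We show that the answer changes at precisely this value.

\subsection{Cones of large Lyapunov rank}

Item (i) below is the classical dimension count for isometry groups \cite[Chapter~II]{Ko}. Item (ii) gains one more fixed direction from Proposition~\ref{prop:hull}.

\begin{proposition}\label{prop:rank}
Let $\K\subseteq\R^d$ be a proper cone, with $d\ge3$.
\begin{enumerate}
\item[(i)] $\beta(\K)\le1+\binom{d-c(\K)}{2}$. In particular, $\beta(\K)\ge\beta_d$ implies $c(\K)\le1$.
\item[(ii)] If $\beta(\K)>\beta_d$, then $\K$ is semialgebraic.
\end{enumerate}
\end{proposition}

\begin{proof}
For $x\in\inte\K$, we use the inner product $\nabla^2F(x)$, for which $\g_x$ consists of skew operators. If their ranges all lie in one subspace of dimension $k$, then $\dim\g_x\le\binom k2$.

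(i) Let $c=c(\K)$ and $x\in\Omega\cap\inte\K$. Choose $L_1,\dots,L_{d-c}\in\g$ such that the $L_ix$ form a basis of $\g x$. Suppose that $L\in\g_x$ and $Lv\notin\g x$ for some $v$. For small $t\ne0$, the vectors $L_i(x+tv)$ and $L(x+tv)=tLv$ are then independent, contrary to the maximality of $\dim\g x$.

So the range of every $L\in\g_x$ lies in $\g x$. It is also orthogonal to $x\in\g x$, because $L$ is skew and $Lx=0$. Hence
\[
\beta(\K)\le d-c+\tbinom{d-c-1}{2}=1+\tbinom{d-c}2 .
\]

(ii) By (i), $c(\K)\le1$. By Proposition~\ref{prop:sweep}(ii), it is enough to show that $G\ne\hG$ implies $\beta(\K)\le\beta_d$.

So suppose that $G\ne\hG$. Let $\mathfrak q=[\hg,\hg]+\mathfrak h$, where $\mathfrak h$ is the Lie algebra of $H$. Its elements are traceless, and $\mathfrak q\subseteq\g$ by Proposition~\ref{prop:hull}(ii). By (A1), $\mathfrak q+\R I$ is algebraic, whereas $\g$ is not. Thus
\[
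\mathfrak q\subsetneq\mathfrak q+\R I\subsetneq\g\subsetneq\hg ,
\]
and $\mathfrak q$ has codimension at least three in $\hg$.

Take $x\in O\cap\inte\K$. Since $\dim\hg x=\dim\g x+1$ and $\dim\hg=\dim\g+1$, the kernel of $Y\mapsto Yx$ on $\hg$ is $\g_x$. The stabilizer of $x$ in $G$ is compact, so (A2) and the inclusion $[\hg,\hg]\subseteq\mathfrak q$ give $\g_x\subseteq\mathfrak q$. It follows that $\dim\mathfrak qx\le d-3$.

For $L\in\g_x$ and $Y\in\hg$, we have $L(Yx)=[L,Y]x\in\mathfrak qx$. Since $\hg x=\R^d$, the range of $L$ lies in $\mathfrak qx$. Therefore $\beta(\K)\le d-1+\binom{d-3}2=\beta_d$.
\end{proof}

\subsection{Self-dual cones with a prescribed error bound}

By a \emph{concave modulus} we mean a nonzero, continuous, concave, nondecreasing function $\omega:[0,1]\to\R_+$ with $\omega(0)=0$. By \eqref{eq:quasi}, the rate of any problem \eqref{feas} is comparable to its least concave majorant, which is such a modulus. Either $\omega(s)\asymp s$, which is the rate of every strictly feasible problem, or $\omega(s)/s\to\infty$ as $s\downarrow0$. The next theorem therefore realizes every rate that a conic feasibility problem can have.

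We replace the geometric mean in $\mathcal P^\alpha_{d-2,2}$ by another self-dual function. It is obtained by joining a plane arc to its polar, a construction that Protasov \cite{Pr22} used to produce self-dual antinorms.

\begin{theorem}[All rates occur in cohomogeneity two]\label{thm:wild}
Let $d\ge3$, and let $\omega$ be a concave modulus with $\omega(s)/s\to\infty$ as $s\downarrow0$. There is a proper cone $\K_\omega\subseteq\R^d$ with the following properties.
\begin{enumerate}
\item[(i)] $\K_\omega$ is self-dual, irreducible and projectionally exposed. Its nonzero proper faces are exposed rays.
\item[(ii)] For some hyperplane $\V$ through the origin, the rate on $\B(1)$ satisfies $\rho\asymp\omega$.
\item[(iii)] $c(\K_\omega)\le2$ and $\beta(\K_\omega)\ge\beta_d-1$. In particular, $\K_\omega$ is perfect when $d\ge6$. Both inequalities are equalities if $\omega$ is not comparable to a power.
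\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Smoothing the modulus.} Extend $\omega$ by a constant on $[1,\infty)$. Let $\mu$ be the measure on $(0,1]$ for which $\mu((s,1])$ is the right derivative of $\omega$ at $s$. Then $\omega(s)=\int\min\{s,u\}\,d\mu(u)$. The function
\[
f_0(s)=\int\frac{su}{s+u}\,d\mu(u)
\]
satisfies $\omega/2\le f_0\le\omega$. For $s>0$ it is smooth, with $f_0'>0$ and $f_0''<0$. Since $u/(1+u)\le\frac12$ on $(0,1]$, the number $\lambda=f_0(1)-2f_0'(1)$ is nonnegative. Let $f$ be the positive multiple of $f_0(s)+\lambda s$ with $f(1)=\sqrt2$. Then
\[
f\asymp\omega,\qquad f''<0,\qquad f'(1)=1/\sqrt2,\qquad f(0)=0,\qquad \lim_{s\downarrow0}f'(s)=\infty .
\]

\emph{A self-polar curve.} For $0<s\le1$, put
\[
\xi(s)=\frac{(1,s)}{f(s)},\qquad \zeta(s)=\big(f(s)-sf'(s),\ f'(s)\big).
\]
Let $\Gamma$ be the union of these two arcs. They meet at $n_+=\xi(1)=\zeta(1)=(1,1)/\sqrt2$. As $s$ decreases from $1$ to $0$, the first coordinate of $\zeta(s)$ decreases to $0$ and the second increases to $\infty$. So $\Gamma$ lies in the open positive quadrant and meets every ray in it exactly once.

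By strict concavity,
\begin{equation}\label{eq:polar}
\ip{\xi(s)}{\zeta(t)}=\frac{f(t)+f'(t)(s-t)}{f(s)}\ge1,\qquad\text{with equality if and only if }s=t .
\end{equation}
Now use the orthonormal basis formed by $n_+$ and $n_-=(1,-1)/\sqrt2$. By \eqref{eq:polar}, the $n_+$-coordinate exceeds $1$ on $\Gamma\setminus\{n_+\}$. The $n_-$-coordinate is nonnegative on the arc $\xi$ and nonpositive on the arc $\zeta$. So two points of the same arc have inner product greater than $1$, unless both equal $n_+$.

We conclude that $\ip xy\ge1$ for all $x,y\in\Gamma$, and that each $y\in\Gamma$ has exactly one partner $y'\in\Gamma$ with $\ip{y'}y=1$.

\emph{The cone.} For $y\in\R^2_+$, let $\Phi(y)=\inf_{x\in\Gamma}\ip xy$. This function is concave, upper semicontinuous, positively homogeneous and nondecreasing in each variable. It equals $1$ on $\Gamma$, so $\Phi(1,s)=f(s)$ for $0<s\le1$. It vanishes on both axes, because $s/f(s)\to0$ and $f(s)-sf'(s)\to0$. Define the proper cone
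\[
\K_\omega=\{(w,x)\in\R^{d-2}\times\R^2_+\mid\|w\|\le\Phi(x)\}.
\]

(i) Let $e_1,e_2$ be the standard basis of $\R^2$. The cone consists of the nonnegative multiples of $(0,e_1)$, of $(0,e_2)$, and of the points $(w,x)$ with $x\in\Gamma$ and $\|w\|\le1$. So $(v,y)\in\K_\omega^*$ if and only if $y\in\R^2_+$ and $\|v\|\le\ip xy$ for all $x\in\Gamma$. This says that $\K_\omega^*=\K_\omega$.

Up to scaling, a nonzero boundary point is $(0,e_1)$, $(0,e_2)$, or $(v,y)$ with $y\in\Gamma$ and $\|v\|=1$. These points expose the rays through $(0,e_2)$, $(0,e_1)$ and $(-v,y')$, respectively. Every proper face lies in a proper exposed face, so all nonzero proper faces are exposed rays.

The ray through $k\in\K_\omega\setminus\{0\}$ is the image of $\K_\omega$ under the projection $kk^\top/\|k\|^2$. Hence the cone is projectionally exposed. The summands of a reducible cone are proper faces whose dimensions add up to $d$. Since $d\ge3$, the cone is irreducible.

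(ii) Let $\V=\{x_2=0\}$, so that $\K_\omega\cap\V=\R_+(0,e_1)$. A point of $\K_\omega\cap\B(1)$ with $x_2\le\epsilon$ is within $\epsilon+\Phi(1,\epsilon)=\epsilon+f(\epsilon)$ of this ray. Conversely, let $u$ be a unit vector. For small $\epsilon$, the point $\frac12(f(\epsilon)u,1,\epsilon)$ lies in $\K_\omega\cap\B(1)$, is within $\epsilon$ of $\V$, and is at distance at least $f(\epsilon)/2$ from the ray. Thus $\rho\asymp f\asymp\omega$.

(iii) The positive scalars and the rotations of $w$ form a group of dimension $1+\binom{d-2}2=\beta_d-1$, with generic orbits of dimension $d-2$. We have $\beta_d-1\ge d$ when $d\ge6$. If $\omega$ is not comparable to a power, then (i), (ii) and Theorem~\ref{thm:main}(iii) rule out $c(\K_\omega)\le1$. So $c(\K_\omega)=2$, and Proposition~\ref{prop:rank}(i) gives $\beta(\K_\omega)\le\beta_d-1$.
\end{proof}

\subsection{The threshold}

\begin{corollary}[Power cones have the critical Lyapunov rank]\label{cor:threshold}
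Let $d\ge3$ and $\beta_d=2+\binom{d-2}2$. The following hold for proper cones in $\R^d$.
\begin{enumerate}
\item[(i)] If $\beta(\K)>\beta_d$, then every rate over $\K$ is comparable to $\epsilon^p$ for a rational $p\in(0,1]$.
\item[(ii)] If $\beta(\K)=\beta_d$, then every rate over $\K$ is $O(|\log\epsilon|^{-\gamma})$ for some $\gamma>0$, and is comparable to a power of $\epsilon$ if $\K$ is self-dual. At this rank there is a cone with a non-H\"olderian rate, and there is a self-dual cone with an irrational optimal exponent.
\item[(iii)] Every concave modulus that is not comparable to a power is comparable to a rate over a self-dual, irreducible, projectionally exposed cone with $\beta(\K)=\beta_d-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Proposition~\ref{prop:rank}(ii), $\K$ is semialgebraic. Hence so is $\rho$, and (M) applies with a rational exponent.

(ii) The upper bounds follow from Proposition~\ref{prop:rank}(i) and Theorem~\ref{thm:main}. The cone $\mathcal E_d$ of Remark~\ref{rem:opt} has a non-H\"olderian rate and Lyapunov rank at least $\beta_d$. By (i), its rank is exactly $\beta_d$. For the last claim, take $\mathcal P^\alpha_{d-2,2}$ with $\alpha_1$ irrational and $\V=\{x_1=0\}$. The optimal exponent is $\alpha_1$ by \cite[Theorem~3.7 and Remark~3.8]{LLLP}.

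(iii) Such a modulus satisfies $\omega(s)/s\to\infty$, so Theorem~\ref{thm:wild} applies.
\end{proof}

For example, a rate of order $1/\log|\log\epsilon|$ occurs over a self-dual, irreducible, perfect cone in $\R^6$ of Lyapunov rank $7$. It occurs over no proper cone in $\R^6$ of rank $8$ or more, and $8$ is the rank of the nonsymmetric cones $\mathcal P^\alpha_{4,2}$.

\end{document}
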